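# Gibbs Sampling with Rebalancing: Fast Posterior Sampling for Matrix Sensing up to Linear Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to sample from the posterior of a rank-$r$ matrix $UV^\top$ with Gaussian factors, given $m$ Gaussian linear measurements with noise variance $\sigma^2$. This posterior is not log-concave. The closest existing guarantee needs $m/\sigma^2\gtrsim r^8n^3$, where $n$ is the dimension, although the matrix can be estimated as soon as $m\gtrsim n(r+\sigma^2)$. We prove that the latter condition also suffices for sampling, for every rank up to a constant fraction of the dimension. The algorithm is a spectrally initialized Gibbs sampler with one additional move, which redraws the balance between the factors. Its total variation error decays geometrically, down to a floor that is exponentially small in the dimension. With polynomial oversampling, a constant number of sweeps is enough. The proof compares the sampler with auxiliary copies in which one coordinate of every measurement matrix has been resampled.

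## 1 Introduction

### 1.1 Gibbs sampling and Bayesian low-rank matrix recovery

Consider observations

$$\langle A_i,X_\star\rangle+\sigma\xi_i,\qquad i=1,\dots,m, \tag{1}$$

where the matrices $A_i\in\mathbb R^{n_1\times n_2}$ are known, the $\xi_i$ are standard Gaussian, and $X_\star$ has rank $r$. The usual Bayesian approach writes $X_\star=U_\star V_\star^\top$ and places Gaussian priors on both factors. Posterior samples then give predictions of minimal mean squared error and credible sets for any function of $X_\star$.

Given one factor, the other is Gaussian. The standard algorithm is therefore the Gibbs sampler, which redraws the factors in turn [19]. It is the sampling counterpart of alternating least squares. The general theory of Gibbs samplers for log-concave targets [1] does not apply to it. Moreover, the likelihood is invariant under $(U,V)\mapsto(UT,VT^{-\top})$, which is observed to slow the sampler down [4, 6].

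Let $n=\max(n_1,n_2)$, and scale $X_\star$ so that its nonzero singular values are of order one. Accurate estimation is possible once $m\gtrsim n(r+\sigma^2)$. The known sampling guarantee is much weaker. For the symmetric version of the problem, Moitra and Risteski [15] give a polynomial-time sampler under a condition that reads $m\gtrsim nr+\sigma^2r^8n^3$, up to logarithms. The gap is largest when $r$ is proportional to $n$, a regime studied as a model of learning from sequences of tokens [7, 24]. This leaves the following question.

*Can the posterior be sampled efficiently from the number of measurements that estimation requires, even when the rank grows linearly with the dimension?*

### 1.2 Our contribution

We answer this question affirmatively, up to absolute constants, for Gaussian measurement matrices and data drawn from the model. If $r\le c\min(n_1,n_2)$ and $m\gtrsim n(r+\sigma^2)$, each sweep of a rebalanced Gibbs sampler multiplies our bound on the total variation error by $O(n(r+\sigma^2)/m)$. The sample size contains no logarithmic factor, and all sweeps use the same data. We know of no earlier polynomial-time guarantee for this posterior at this sample size.

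The proof couples the sampler to a copy started at $X_\star$, which is itself a posterior sample. The two copies approach each other as long as a certain error matrix is small in operator norm. Bounding this matrix by the restricted isometry property loses a factor $\sqrt r$. We avoid the loss by showing that the whole random trajectory changes little when one coordinate of the measurement matrices is resampled. This step builds on the auxiliary sequences of Lee and Stöger [11] and of Stöger and Zhu [20].

## 2 Problem formulation

Set $n=\max(n_1,n_2)$ and $n_0=\min(n_1,n_2)$. The factors $U_\star\in\mathbb R^{n_1\times r}$ and $V_\star\in\mathbb R^{n_2\times r}$ have i.i.d. entries with laws $N(0,1/n_1)$ and $N(0,1/n_2)$, respectively. The entries of $A_1,\dots,A_m$ and of $\xi\in\mathbb R^m$ are i.i.d. $N(0,1)$. All these variables are independent. After dividing (1) by $\sqrt m$, the model becomes

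$$y=\mathcal A(X_\star)+\beta^{-1/2}\xi,\qquad \mathcal A(X)=\tfrac1{\sqrt m}\big(\langle A_i,X\rangle\big)_{i\le m},\qquad \beta=\frac m{\sigma^2}.$$

The posterior density of the factors is proportional to

$$\exp\Big(-\frac\beta2\|y-\mathcal A(UV^\top)\|^2-\frac{n_1}2\|U\|_F^2-\frac{n_2}2\|V\|_F^2\Big). \tag{2}$$

Our target is the law $\pi$ of $X=UV^\top$ under (2).

The rebalancing move uses the set $\mathcal K=\{W\in\mathbb R^{r\times r}:W=W^\top,\ \|W-I\|\le1/4\}$ and the potential

$$\Phi_B(W)=\frac{n_2}2\operatorname{tr}W+\frac{n_1}2\operatorname{tr}(BW^{-1})-\frac{n_2-n_1-r-1}2\log\det W. \tag{3}$$

> **Algorithm 1 (Gibbs sampling with rebalancing).**
>
> Let $X_0$ be a best rank-$r$ approximation of $\mathcal A^*y$. For even $t$:
>
> 1. Let $Q\in\mathbb R^{n_2\times r}$ be an orthonormal basis of the row space of $X_t$, and let $B=Q^\top X_t^\top X_tQ$.
> 2. Draw $W\in\mathcal K$ with density proportional to $e^{-\Phi_B(W)}$, and set $V=QW^{1/2}$.
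> 3. Draw $U$ from its Gaussian conditional law given $V$ under (2), and set $X_{t+1}=UV^\top$.
>
> For odd $t$, do the same with all matrices transposed and with $n_1,n_2$ exchanged. A *sweep* is an even step followed by an odd step.

The law of $X_{t+1}$ does not depend on the choice of $Q$. Without the restriction to $\mathcal K$, line 2 would draw the Gram matrix of the second factor from its conditional law given $X_t$ (see Lemma 1).

## 3 Main result

The following theorem bounds the distance between the output of Algorithm 1 and the posterior.

**Theorem 1 (Convergence of the sampler).** *There are absolute constants $c,C>0$ with the following property. Let $\sigma>0$, let $1\le r\le cn_0$, and suppose that*

$$m\ge 2C\,n(r+\sigma^2). \tag{4}$$

*Let $\mu_k$ be the law of $X_{2k}$ given $(\mathcal A,y)$. Then for every $k\ge1$,*

$$\mathbb E\,d_{\rm TV}(\mu_k,\pi)\le\varepsilon_k:=Cr\Big(n+\frac{\sqrt m}\sigma\Big)\Big(\frac{Cn(r+\sigma^2)}m\Big)^{k-1}+Ck\,e^{-cn_0}, \tag{5}$$

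*where the expectation is over $(\mathcal A,y)$.*

Condition (4) is, up to a constant, necessary for the posterior to concentrate. To see this, assume $n_1=n$ and reveal $V_\star$. The posterior covariance of $U_\star$ is then $(nI+\beta H)^{-1}$, where $H\succeq0$ acts on $\mathbb R^{nr}$, has rank at most $m$, and satisfies $\mathbb E\operatorname{tr}H=nr$. The trace of this covariance is at least $r-m/n$. By Jensen's inequality, its expectation is also at least $nr/(n+\beta)$. Hence, if $m\le n(r+\sigma^2)/4$, at least half of the prior variance $r$ remains.

The first term of (5) falls below $\varepsilon$ after

$$k=1+\left\lceil\frac{\log\big(Cr(n+\sqrt m/\sigma)/\varepsilon\big)}{\log\big(m/(Cn(r+\sigma^2))\big)}\right\rceil$$

sweeps. For example, suppose $\sigma^2\asymp r$, so that signal and noise in (1) are comparable. Then a constant number of measurements per parameter and $O(\log(n/\varepsilon))$ sweeps suffice. If in addition $m\ge n^{1+a}r$ for a fixed $a>0$, then $O(1)$ sweeps make the first term smaller than any fixed power of $1/n$.

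The algorithm can be implemented in polynomial time. Line 3 is one least-squares problem with bounded condition number. The proof shows that, with high probability, every density met in line 2 is strongly log-concave on the convex body $\mathcal K$. It can therefore be sampled to total variation error $\varepsilon'$ in polynomial time [14], which adds $2k\varepsilon'$ to (5).

Averaging independent runs gives an efficient estimator whose error matches the Bayes risk, including its constant.

**Corollary 1.** *Under the assumptions of Theorem 1, make $L$ independent runs of $k$ sweeps on the same data. Replace every output of operator norm above $2$ by zero, and let $\widehat X$ be the average. Then*

$$\mathbb E\|\widehat X-X_\star\|_F^2\le\Big(1+\frac1L\Big)\,\mathbb E\big\|X_\star-\mathbb E[X_\star\mid\mathcal A,y]\big\|_F^2+O(rL\varepsilon_k).$$

## 4 Related work and discussion

We discuss only the work closest to our result and to its proof.

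**Sampling low-rank posteriors.** Moitra and Risteski [15] analyze Langevin dynamics for symmetric matrix factorization, sensing and completion, started near the set of minimizers. For sensing they require $\beta\gtrsim r^8(n\log m\log(1/\varepsilon))^3$ when the singular values are of order one. Theorem 1 requires $\beta\gtrsim n$. The settings are not identical: they use a flat prior and allow a fixed ground truth and any operator with the restricted isometry property, whereas we average over the model. For fully observed spiked matrices of rank one, Montanari and Wu [16] give diffusion samplers with Wasserstein guarantees, and Gheissari, Grant and Yu [8] determine mixing times of Langevin dynamics.

**Gibbs samplers.** The sampler of Salakhutdinov and Mnih [19] has been modified in several ways to counter the non-identifiability of the factors. De, Salehi and Gorodetsky [6] change the prior. Ceriani, Pandolfi and Zanella [4] propose a blocked scheme for matrix factorization whose cost is empirically linear; their theorems concern Gaussian targets. Rebalancing is a group move in the sense of Liu and Wu [13] and Liu and Sabatti [12]. Alternating between the row space and the column space appears in [10]. We claim no novelty for these design principles. Our contribution is the convergence guarantee.

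**Large rank.** For $r$ proportional to $n$, the Bayes risk of matrix sensing was computed in [7] and established rigorously in [24]. The message-passing algorithm in [7] aims at the posterior mean, not at samples. In optimization, the classical analysis of alternating least squares [9] needs a sample size superlinear in $r$. Stöger and Zhu [20] obtained the order $nr$ for factorized gradient descent.

**Auxiliary sequences.** Chen, Chi, Fan and Ma [5] used auxiliary trajectories to study randomly initialized phase retrieval. Lee and Stöger [11] ran alternating least squares on measurement matrices with some entries resampled. They used the independence of each trajectory from the other's entries, as we do in Lemma 4. The idea of attaching one auxiliary trajectory to every point of a net, in order to bound an operator norm, is from [20]. Here the trajectories are Markov chains, so exponentially many of them must be coupled at once.

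We also use three standard devices: sampling a Gaussian by perturbing a least-squares problem [17], following a contraction by one exact coupling step [18], and viewing the ground truth as a posterior sample [25].

## 5 Proof ideas and auxiliary sequences

This section writes the sampler as a recursion driven by shared randomness and defines the auxiliary sequences. The lemmas are proved in the appendices.

### 5.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Put

$$\rho=\sqrt{n(r+\sigma^2)/m}.$$

By (4), we may assume that $\rho$ is below any prescribed absolute constant. Define

$$\|M\|_{(r)}=\max\{\langle M,Z\rangle:\operatorname{rank}Z\le r,\ \|Z\|_F=1\}.$$

Then $\|M\|\le\|M\|_{(r)}$, and $\|MP\|_F\le\|M\|_{(r)}$ for every orthogonal projector $P$ of rank $r$.

With high probability,

$$\text{the $r$ leading singular values of $X_\star$ lie in }[0.99,1.01]. \tag{6}$$

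Let $\mathcal B=\{X:\operatorname{rank}X=r,\ \|X-X_\star\|\le0.01\}$. Under (6), the row-space projectors $P,P'$ of $X,X'\in\mathcal B$ satisfy

$$\|P-P'\|_\bullet\le2\|(X-X')(I-P')\|_\bullet, \tag{7}$$

where $\|\cdot\|_\bullet$ is the operator or the Frobenius norm. Indeed, $P(I-P')=X^\dagger(X-X')(I-P')$, and $\|P-P'\|_\bullet\le\sqrt2\|P(I-P')\|_\bullet$ for projectors of equal rank. The transposed inequality holds for column spaces.

Let $P_t$ be the projector onto the row space of $X_t$ for even $t$, and onto its column space for odd $t$. Let $P_t^\star$ be the corresponding projector for $X_\star$. We write out all one-step statements for even $t$. Those for odd $t$ follow by transposition.

### 5.2 A perturbed normal equation

The first lemma explains the potential (3).

**Lemma 1.** *Let $r\le cn_0$. Run the steps of Algorithm 1 from $X_0'=X_\star$, and let $\mu_k'$ be the law of $X'_{2k}$ given $(\mathcal A,y)$. Then $\mathbb E\,d_{\rm TV}(\mu_k',\pi)\lesssim ke^{-cn_0}$.*

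The second realizes the rebalancing move for all inputs on one probability space.

**Lemma 2.** *There are a random seed $\omega$ and a measurable map $S(X,\omega)$ with the following properties. The map may depend on $X_\star$, but not on $\mathcal A$ or $\xi$.*

*(a) For every $X$ of rank $r$, the matrix $S(X,\omega)$ has the form and the law of $QW^{-1/2}Q^\top$, with $Q,W$ as in lines 1 and 2. In particular, $\|S\|^2\le4/3$.*

*(b) Under (6), $\|S(X,\omega)-S(X',\omega)\|_F\lesssim\|X-X'\|_F$ for all $\omega$ and all $X,X'\in\mathcal B$.*

For line 3, set $\tau=n_1/\beta$ and

$$H_V(U)=[\mathcal A^*\mathcal A(UV^\top)]V+\tau U.$$

Given $V$, the factor $U$ is Gaussian with precision $\beta H_V$ and mean $H_V^{-1}([\mathcal A^*y]V)$. Let $\zeta_t\in\mathbb R^m$ and $G_t\in\mathbb R^{n_1\times n_2}$ be standard Gaussian, and put $\Xi_t=\tau G_t/\sqrt{n_1}$. We can generate $U$ by solving

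$$H_V(U)=[\mathcal A^*(y+\beta^{-1/2}\zeta_t)]V+\Xi_tQ,$$

because the right side has the correct mean and has covariance $H_V/\beta$. Multiplying on the right by $W^{-1/2}Q^\top$ and using $X_{t+1}P_t=X_{t+1}$ gives

$$X_{t+1}=\big[X_\star+E_t(X_{t+1})\big]P_t-\tau X_{t+1}S_t^2+\Xi_tS_t. \tag{8}$$

Here $S_t=S(X_t,\omega_t)$, and

$$E_t(X)=(\mathrm{Id}-\mathcal A^*\mathcal A)(X-X_\star)+\mathcal A^*e_t,\qquad e_t=\beta^{-1/2}(\xi+\zeta_t). \tag{9}$$

The seeds $\omega_t,\zeta_t,G_t$ are independent of each other and of the model. We also set $\zeta_{-1}=0$, so that

$$\mathcal A^*y=X_\star+E_{-1}(0). \tag{10}$$

This representation uses $X_\star$, but the transition kernel it defines depends only on $(\mathcal A,y)$.

### 5.3 The population and finite-sample scenarios

As $m\to\infty$, equation (8) reduces to $X_{t+1}=X_\star P_t$. For $X_t\in\mathcal B$, this matrix has the column space of $X_\star$. The next step keeps only that column space, so the chain forgets its starting point within one sweep.

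For finite $m$, we will see that a step still shrinks differences by a factor $O(\rho)$, provided that $\|E_t(X_{t+1})\|\lesssim\rho$. The restricted isometry property bounds the first term of (9) by

$$\sqrt{nr/m}\,\|X_{t+1}-X_\star\|_F\lesssim\sqrt{nr^2/m}\,\|X_{t+1}-X_\star\|.$$

An induction based on this estimate needs $m\gtrsim nr^2$. If $X_{t+1}$ were independent of $\mathcal A$, we would gain a factor $\sqrt r$. The auxiliary sequences recover that gain.

### 5.4 Auxiliary sequences

Fix $1/4$-nets of the unit spheres of $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$. Let $\mathcal S$ be the set of matrices $w=ab^\top$ with $a$ and $b$ in these nets. By [22, Sections 4.2 and 4.4], we may assume

$$|\mathcal S|\le9^{n_1+n_2}\le e^{5n},\qquad\|M\|\le2\max_{w\in\mathcal S}|\langle w,M\rangle|. \tag{11}$$

For each $w\in\mathcal S$, draw fresh standard Gaussians $g_i^w$ and set

$$A_i^w=A_i+\big(g_i^w-\langle A_i,w\rangle\big)w.$$

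Let $\mathcal A^w$ be the associated operator, and let $y^w=\mathcal A^w(X_\star)+\beta^{-1/2}\xi$. Define $E_t^w$ by (9) with $\mathcal A^w$ in place of $\mathcal A$.

The auxiliary sequence $(X_t^w)$ follows (8) with $E_t^w$ and with the *same* seeds as $(X_t)$. We denote its projectors by $P_t^w$. Two starts will be needed:

- **Spectral start:** $X_0$ and $X_0^w$ are best rank-$r$ approximations of $\mathcal A^*y$ and $(\mathcal A^w)^*y^w$.
- **True start:** $X_0=X_0^w=X_\star$.

All iterates have rank $r$ almost surely. For either start, $(X_t^w)$ is independent of $\mathcal A(w)$, and $(X_t)$ is independent of $\mathcal A^w(w)$.

## 6 Proof of Theorem 1

We first collect the probabilistic estimates. The two propositions that follow are deterministic consequences of them.

### 6.1 Concentration inequalities

We use the restricted isometry property in its usual quantitative form.

**Lemma 3** ([3, Theorem 2.3 and its proof]). *Let $0<\delta<1$ and $m\ge C\delta^{-2}nq$. With probability at least $1-2e^{-c\delta^2m}$, every $Z$ of rank at most $q$ satisfies $\big|\|\mathcal A(Z)\|^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2$.*

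Take $q=6r$ and $\delta=C_1\rho$ with a large absolute constant $C_1$. By polarization, with probability at least $1-2e^{-6n}$,

$$|\langle\mathcal A(Z),\mathcal A(Z')\rangle-\langle Z,Z'\rangle|\le C_1\rho\|Z\|_F\|Z'\|_F\quad\text{if }\operatorname{rank}Z,\operatorname{rank}Z'\le3r. \tag{12}$$

The next lemma is where the auxiliary sequences enter. Its right side contains the operator norm of the iterate, where (12) would give the Frobenius norm.

**Lemma 4.** *Fix $T\ge0$ and either start. With probability at least $1-C(T+1)e^{-cn_0}$, the following statements hold.*

*(a) Properties (6) and (12) are satisfied, and $\|\Xi_t\|\le3\rho^2$ for $0\le t<T$.*

*(b) Let $-1\le t<T$. Put $Z=X_{t+1}$ and $Z^w=X^w_{t+1}$ if $t\ge0$, and put $Z=Z^w=0$ if $t=-1$. Then*

$$\|E_t(Z)\|+\max_{w}\|E_t(Z)-E_t^w(Z^w)\|_{(r)}\lesssim\rho\Big(1+\|Z\|+\max_w\|Z-Z^w\|_F\Big). \tag{13}$$

Let $\Omega_T$ be the event that these conclusions hold for both starts.

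### 6.2 Step 1: The iterates stay close to the ground truth

The following comparison of two solutions of (8) will be used twice.

**Lemma 5.** *Assume (6) and $\|\Xi\|\le3\rho^2$. Let $X,X'\in\mathcal B$ have row-space projectors $P,P'$, and let $S=S(X,\omega)$ and $S'=S(X',\omega)$. Suppose that*

$$X_+=(X_\star+F)P-\tau X_+S^2+\Xi S,\qquad X_+'=(X_\star+F')P'-\tau X_+'S'^2+\Xi S'.$$

*Then*

$$\|X_+\|\lesssim1+\|F\|,\qquad\|X_+-X_\star P\|\lesssim\|F\|+\rho^2. \tag{14}$$

*Moreover, $X_+-X_+'=X_\star(P-P')+R$, where*

$$\|R\|_F\lesssim\|F\|\,\|P-P'\|_F+\|F-F'\|_{(r)}+\rho^2\|X_+-X_+'\|_F+\rho^2(1+\|F\|)\|X-X'\|_F. \tag{15}$$

*If also $X_+,X_+'\in\mathcal B$, then their column-space projectors satisfy*

$$\|P_+-P_+'\|_F\le2\|X_+-X_\star\|\,\|P-P'\|_F+2\|R\|_F. \tag{16}$$

**Proposition 1.** *On $\Omega_T$ and for either start, $\|X_t-X_\star\|\lesssim\rho$ for $0\le t\le T$, and $\|E_t(X_{t+1})\|\lesssim\rho$ for $0\le t<T$. Furthermore, $\|\mathcal A^*y\|\le2$.*

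*Proof.* Let $K\ge1$ be an absolute constant, to be fixed below. The hidden constants in this proof do not depend on $K$, and we take $\rho$ small in terms of $K$. We show by induction that, for all $w\in\mathcal S$,

$$X_t,X_t^w\in\mathcal B,\quad\|X_t-X_t^w\|_F\le1,\quad\|P_t-P_t^\star\|\le K\rho,\quad\|P_t-P_t^w\|_F\le K\rho. \tag{17}$$

*Base case.* For the true start, (17) is immediate. For the spectral start, put $Y=\mathcal A^*y$ and $Y^w=(\mathcal A^w)^*y^w$. By (10) and the case $t=-1$ of (13),

$$\|Y-X_\star\|\lesssim\rho,\qquad\|Y-Y^w\|_{(r)}\lesssim\rho.$$

In particular, $\|Y\|\le2$. By Weyl's inequality, $X_0$ and $X_0^w$ are within $O(\rho)$ of $X_\star$ in operator norm. Then (7) gives $\|P_0-P_0^\star\|\lesssim\rho$.

Wedin's theorem [23] states that $\|P_0-P_0^w\|_F\le2\|Y-Y^w\|_{(r)}/\gamma$ whenever $\gamma=\sigma_r(Y^w)-\sigma_{r+1}(Y)>0$. Here $\gamma\ge1/2$, so $\|P_0-P_0^w\|_F\lesssim\rho$. It follows that

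$$\|X_0-X_0^w\|_F=\|Y(P_0-P_0^w)+(Y-Y^w)P_0^w\|_F\lesssim\rho.$$

This proves (17) at $t=0$ if $K$ is large.

*Induction step.* Assume (17) at some $t<T$, and set

$$\eta=\|E_t(X_{t+1})\|,\qquad s=\max_w\|X_{t+1}-X_{t+1}^w\|_F.$$

Apply Lemma 5 to $X_t$ and $X_t^w$, with $F=E_t(X_{t+1})$ and $F'=E_t^w(X_{t+1}^w)$. Call the remainder $R^w$. By (13) and (14),

$$\eta+\|F-F'\|_{(r)}\lesssim\rho(1+\eta+s).$$

Since $K\rho\le1$, inequality (15) then gives

$$\|R^w\|_F\lesssim\rho(1+\eta+s),\qquad s\lesssim K\rho+\rho(1+\eta+s).$$

Adding the bounds on $\eta$ and $s$ and absorbing the term $\rho(\eta+s)$ yields $\eta+s\lesssim K\rho\le1$. Substituting this back, we obtain

$$\eta\lesssim\rho,\qquad\|R^w\|_F\lesssim\rho,\qquad s\lesssim K\rho. \tag{18}$$

By (14), $\|X_{t+1}-X_\star P_t\|\lesssim\rho$. Together with (17), this gives $\|X_{t+1}-X_\star\|\lesssim K\rho$. For small $\rho$, the first two claims of (17) therefore hold at time $t+1$.

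For the other two, note that $(I-P^\star_{t+1})X_\star=0$. Hence (7) gives

$$\|P_{t+1}-P_{t+1}^\star\|\le2\|(I-P_{t+1}^\star)(X_{t+1}-X_\star P_t)\|\lesssim\rho.$$

By (16) and (18),

$$\|P_{t+1}-P_{t+1}^w\|_F\lesssim K^2\rho^2+\rho.$$

Choose $K$ large compared with the hidden constants, and then require $K^2\rho\le1$. This closes the induction. The bounds in the proposition were obtained along the way. ∎

### 6.3 Step 2: Contraction and coalescence

From now on, $(X_t)$ has the spectral start and $(X_t')$ has the true start. Both use the data $(\mathcal A,y)$ and the same seeds.

**Proposition 2.** *There is an absolute constant $C_2$ such that, on $\Omega_T$,*

$$\|X_T-X_T'\|_F\lesssim\sqrt r\,(C_2\rho)^T.$$

*Proof.* By Proposition 1, both sequences stay in $\mathcal B$. Write $x_t=\|X_t-X_t'\|_F$ and $d_t=\|P_t-P_t'\|_F$. Apply Lemma 5 with $F=E_t(X_{t+1})$ and $F'=E_t(X_{t+1}')$. Proposition 1 gives $\|F\|\lesssim\rho$. Since

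$$F-F'=(\mathrm{Id}-\mathcal A^*\mathcal A)(X_{t+1}-X_{t+1}'),$$

inequality (12) gives $\|F-F'\|_{(r)}\lesssim\rho x_{t+1}$. Thus

$$\|R\|_F\lesssim\rho d_t+\rho x_{t+1}+\rho^2x_t,\qquad x_{t+1}\lesssim d_t+\|R\|_F.$$

After absorbing $\rho x_{t+1}$, we find $x_{t+1}\lesssim d_t+\rho^2x_t$, and hence $\|R\|_F\lesssim\rho(d_t+\rho x_t)$. By (16) and Proposition 1, $d_{t+1}\lesssim\rho d_t+\|R\|_F$. Altogether,

$$d_{t+1}+\rho x_{t+1}\le C_2\rho\,(d_t+\rho x_t).$$

Finally, $d_0\le2x_0\le2\sqrt{2r}\,\|X_0-X_\star\|\lesssim\rho\sqrt r$. Iterating and dividing by $\rho$ proves the claim. ∎

One further sweep turns proximity into equality.

**Lemma 6.** *Assume (6), (12) and $\|\mathcal A^*y\|\le2$. For $X,X'\in\mathcal B$, the laws of the state after one sweep from $X$ and from $X'$ have total variation distance*

$$O\big(\sqrt r\,(n+\sqrt\beta)\,\|X-X'\|_F\big).$$

### 6.4 Finishing the proof

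Let $T=2(k-1)$. Run $(X_t)$ and $(X_t')$ with shared seeds up to time $T$, and use a maximal coupling for the last sweep. The event $\Omega_T$ is determined before that sweep. Lemma 4, Propositions 1 and 2, and Lemma 6 give

$$\mathbb P(X_{2k}\ne X_{2k}')\lesssim r(n+\sqrt\beta)(C_2^2\rho^2)^{k-1}+ke^{-cn_0}.$$

Given $(\mathcal A,y)$, the two states have laws $\mu_k$ and $\mu_k'$. The left side is therefore at least $\mathbb E\,d_{\rm TV}(\mu_k,\mu_k')$. Lemma 1 and the triangle inequality now yield (5). ∎

*Proof of Corollary 1.* The average of $L$ exact, conditionally independent posterior samples has risk exactly $1+1/L$ times the Bayes risk. Given the data, couple each run maximally to such a sample. A posterior sample has the same marginal law as $X_\star$, and $\mathbb P(\|X_\star\|>2)\lesssim e^{-cn_0}$. So the two averages agree outside an event of probability $O(L\varepsilon_k)$.

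On that event we use $\|\widehat X\|_F^2\le4r$. We also have $\|X_\star\|_F^2\le4r$ unless $\|X_\star\|>2$. By Cauchy–Schwarz, the latter case contributes $O(re^{-cn_0})$, after decreasing $c$. ∎

## 7 Discussion

In the Gaussian factor model, posterior sampling needs no more measurements than estimation does, up to a constant. This holds for every noise level and every rank up to a constant fraction of the dimension.

The result has three limitations. First, the constants are not sharp, so a computational gap within a constant factor of the estimation threshold remains possible. Second, the guarantee averages over a ground truth drawn from the prior. Propositions 1 and 2 use only (6), but Lemma 1 needs the model to be correctly specified. Third, we use a spectral start. It would be interesting to know whether a draw from the prior is an equally good start when $m\asymp nr$.

## Appendix A: Proof of the concentration inequalities

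We use the following standard fact [22, Section 7.3]. For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie in

$$[\sqrt p-\sqrt q-z,\ \sqrt p+\sqrt q+z]\quad\text{with probability at least }1-2e^{-cz^2}. \tag{19}$$

### A.1 Proof of Lemma 4(a)

Since $r\le cn_0$, (19) shows that $U_\star^\top U_\star$ and $V_\star^\top V_\star$ are within $0.01$ of $I$, except with probability $O(e^{-cn_0})$. This implies (6).

Each $\mathcal A^w$ has the law of $\mathcal A$. By (11) and a union bound, (12) holds for $\mathcal A$ and for every $\mathcal A^w$, except with probability $O(e^{-n})$.

Except with probability $O((T+1)e^{-cn})$, we also have $\|G_t\|\le3\sqrt n$ and $\|e_t\|\le2\sigma$ for all $t<T$. The first of these bounds gives $\|\Xi_t\|\le3\sqrt{nn_1}/\beta\le3\rho^2$. ∎

### A.2 Proof of Lemma 4(b)

Fix $t$ and $w$. Let $\Pi M=M-\langle w,M\rangle w$, and note that $\mathcal A\Pi=\mathcal A^w\Pi$. Write

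$$\Lambda=1+\|Z\|+\max_{w'}\|Z-Z^{w'}\|_F,$$

so that $1+\|Z^w\|\le\Lambda$.

*The coordinate $w$.* Put $u=\mathcal A(w)$ and $D=Z^w-X_\star$. Since $\mathcal A(D)=\mathcal A^w(\Pi D)+\langle w,D\rangle u$, definition (9) gives

$$\langle w,E_t(Z^w)\rangle=(1-\|u\|^2)\langle w,D\rangle+\langle u,h\rangle,\qquad h=e_t-\mathcal A^w(\Pi D).$$

The vector $h$ is a function of $\mathcal A^w$, $X_\star$, $\xi$ and the seeds. It is therefore independent of $u\sim N(0,I/m)$. Hence

$$|\langle u,h\rangle|\le4\sqrt{n/m}\,\|h\|$$

except with probability $2e^{-8n}$. This estimate is unconditional, and we now intersect it with the events of Appendix A.1.

On these events, $|1-\|u\|^2|\lesssim\rho$. Because $\operatorname{rank}\Pi D\le3r$, we also have

$$\|h\|\le2\sigma+2\|D\|_F\lesssim\sigma+\sqrt r\,\|D\|.$$

As $|\langle w,D\rangle|\le\|D\|\lesssim\Lambda$, we conclude that $|\langle w,E_t(Z^w)\rangle|\lesssim\rho\Lambda$.

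Exchanging the roles of $\mathcal A$ and $\mathcal A^w$ gives $|\langle w,E_t^w(Z)\rangle|\lesssim\rho\Lambda$ in the same way. A union bound over $w$ and $t$ costs $O((T+1)e^{-3n})$.

By (12), switching the argument between $Z$ and $Z^w$ changes either inner product by at most $C_1\rho\|Z-Z^w\|_F$. Thus

$$|\langle w,E_t(Z)\rangle|+|\langle w,E_t^w(Z^w)\rangle|\lesssim\rho\Lambda. \tag{20}$$

This holds for all $w\in\mathcal S$, so (11) gives $\|E_t(Z)\|\lesssim\rho\Lambda$.

*The remaining coordinates.* Let $M$ have rank at most $r$ and $\|M\|_F=1$. Then $\Pi M$ is orthogonal to $w$, has rank at most $2r$, and has Frobenius norm at most one. Using $\mathcal A\Pi=\mathcal A^w\Pi$, we compute

$$\langle\Pi M,E_t(Z)-E_t^w(Z)\rangle=\langle w,Z-X_\star\rangle\Big(\langle\mathcal A^w(\Pi M),\mathcal A^w(w)\rangle-\langle\mathcal A(\Pi M),\mathcal A(w)\rangle\Big).$$

By (12), this is $O(\rho\Lambda)$. Again by (12),

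$$|\langle\Pi M,E_t^w(Z)-E_t^w(Z^w)\rangle|\le C_1\rho\|Z-Z^w\|_F.$$

Since $M=\Pi M+\langle w,M\rangle w$, these two estimates and (20) give

$$|\langle M,E_t(Z)-E_t^w(Z^w)\rangle|\lesssim\rho\Lambda.$$

Taking the maximum over $M$ proves (13). ∎

## Appendix B: Proofs of the lemmas on the sampler

### B.1 Proof of Lemma 1

Let $(U,V)$ follow the prior, and let $X=UV^\top$. Let $P$ be the projector onto the range of $V$, which is almost surely the row space of $X$. Choose an orthonormal basis $Q$ of this space as a measurable function of $P$, and put $W=Q^\top VV^\top Q$.

By rotation invariance, $W$ is independent of $P$ and has the law of $V^\top V$. Its Wishart density is proportional to

$$(\det W)^{(n_2-r-1)/2}\exp\big(-\tfrac{n_2}2\operatorname{tr}W\big).$$

Given $(P,W)$, the rows of $XQ$ are i.i.d. $N(0,W/n_1)$. With $B=Q^\top X^\top XQ$, their joint density is proportional to

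$$(\det W)^{-n_1/2}\exp\big(-\tfrac{n_1}2\operatorname{tr}(BW^{-1})\big).$$

The conditional density of $W$ given $X$ is therefore proportional to $e^{-\Phi_B}$ on the positive definite cone. The likelihood depends only on $X$, so the same is true under the posterior.

Under the prior and given $(P,W)$, the matrix $X$ has the law of $\tilde U(QW^{1/2})^\top$, where $\tilde U$ follows the prior of $U$. Hence line 3 draws $X$ from its posterior law given $(P,W)$. Without the restriction to $\mathcal K$, a step thus consists of two exact Gibbs updates, and it preserves $\pi$.

Given the data, $X_\star$ has law $\pi$. The unrestricted chain started at $X_\star$ therefore has conditional law $\pi$ at all times. After averaging over the data, each of its matrices $W$ has the Wishart law above. By (19), each lies outside $\mathcal K$ with probability $O(e^{-cn_0})$.

The restricted and unrestricted chains can be coupled to agree until the first such draw. A union bound over $2k$ steps finishes the proof. ∎

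### B.2 Proof of Lemma 2

*Convexity.* Let $B$ be symmetric with $\|B-I\|\le1/20$, and let $W\in\mathcal K$. Then $W^{-1/2}BW^{-1/2}\succeq\frac34I$. For symmetric $\Delta$, put $J=W^{-1/2}\Delta W^{-1/2}$. Differentiating (3) twice gives

$$\begin{aligned}\nabla^2\Phi_B(W)[\Delta,\Delta]&=n_1\operatorname{tr}(W^{-1/2}BW^{-1/2}J^2)+\frac{n_2-n_1-r-1}2\|J\|_F^2\\&\ge\Big(\frac{n_1}4+\frac{n_2-r-1}2\Big)\|J\|_F^2\ \ge\ cn\|\Delta\|_F^2.\end{aligned}$$

For two such matrices $B,B'$,

$$\|\nabla\Phi_B(W)-\nabla\Phi_{B'}(W)\|_F=\frac{n_1}2\|W^{-1}(B-B')W^{-1}\|_F\le n\|B-B'\|_F.$$

*A simultaneous coupling.* On the convex body $\mathcal K$, consider the reflected Langevin equation

$$dW_s=-\nabla\Phi_B(W_s)\,ds+\sqrt2\,db_s-d\ell_s,\qquad W_0=I.$$

Here $b$ is a Brownian motion in the space of symmetric matrices, and $d\ell_s$ lies in the outer normal cone of $\mathcal K$ at $W_s$. This equation has a unique strong solution [21], and the density proportional to $e^{-\Phi_B}$ on $\mathcal K$ is stationary for it [2].

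Drive the equations for $B$ and $B'$ by the same Brownian motion. The noise cancels in the difference, and by convexity of $\mathcal K$ the reflection terms cannot increase the distance. So $z_s=\|W_s-W_s'\|_F$ satisfies

$$\tfrac12\,d(z_s^2)\le\big(-cnz_s^2+n\|B-B'\|_F\,z_s\big)\,ds.$$

It follows that $z_s\le\|B-B'\|_F/c$ for all $s$. The same computation with $B'=B$ and a stationary second copy shows that $W_s$ converges in law to the stationary distribution.

Run these equations simultaneously for a countable dense set of matrices $B$. Since $\mathcal K$ is compact, the joint law has a weak limit along some sequence $s\to\infty$. Let $\omega=(W_B)_B$ have this limit law. Each $W_B$ has the required density, and after discarding a null set,

$$\|W_B-W_{B'}\|_F\lesssim\|B-B'\|_F.$$

Both properties extend by continuity to all $B$ with $\|B-I\|\le1/20$.

*Choice of basis.* Assume (6), and let $Q_\star$ be an orthonormal basis of the row space of $X_\star$. For $X\in\mathcal B$ with row-space projector $P$, set

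$$Q(X)=PQ_\star(Q_\star^\top PQ_\star)^{-1/2},\qquad B(X)=Q(X)^\top X^\top XQ(X).$$

The nonzero singular values of $X$ lie in $[0.98,1.02]$, so $\|B(X)-I\|\le1/20$. By (7), the spectrum of $Q_\star^\top PQ_\star$ lies in $[0.98,1]$.

A Lipschitz function on an interval is Lipschitz in Frobenius norm, with the same constant, on symmetric matrices with spectrum in that interval. All factors above have bounded operator norm. Together with (7), this gives

$$\|Q(X)-Q(X')\|_F+\|B(X)-B(X')\|_F\lesssim\|X-X'\|_F. \tag{21}$$

For the same reasons, $S(X,\omega)=Q(X)W_{B(X)}^{-1/2}Q(X)^\top$ satisfies (b). It satisfies (a) by construction.

If (6) fails or $X\notin\mathcal B$, we generate $W$ by any measurable rule with the correct law, using an additional uniform variable included in $\omega$. ∎

### B.3 Proof of Lemma 5

Recall that $\tau\le\rho^2$ and $\|S\|^2\le4/3$. The equation for $X_+$ gives

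$$\|X_+-X_\star P\|\le\|F\|+\tfrac43\rho^2\|X_+\|+4\rho^2.$$

Since $\|X_\star\|\le1.01$ and $\rho$ is small, both bounds in (14) follow.

Subtracting the two equations shows that

$$R=F(P-P')+(F-F')P'-\tau(X_+-X_+')S'^2-\tau X_+(S^2-S'^2)+\Xi(S-S').$$

By Lemma 2, both $\|S-S'\|_F$ and $\|S^2-S'^2\|_F$ are $O(\|X-X'\|_F)$. Bounding the five terms separately and using (14) gives (15).

Finally, the column version of (7) yields

$$\|P_+-P_+'\|_F\le2\big\|(I-P_+)\big(X_\star(P-P')+R\big)\big\|_F.$$

Since $(I-P_+)X_\star=(I-P_+)(X_\star-X_+)$, this implies (16). ∎

### B.4 Proof of Lemma 6

Put $x=\|X-X'\|_F$ and $Y=\mathcal A^*y$. Use the bases $Q=Q(X)$ and $Q'=Q(X')$ from Appendix B.2, with the corresponding matrices $B$ and $B'$.

*Coupling $W$.* By (21), for every $W\in\mathcal K$,

$$|\Phi_B(W)-\Phi_{B'}(W)|=\frac{n_1}2\big|\operatorname{tr}\big((B-B')W^{-1}\big)\big|\lesssim n\sqrt r\,x.$$

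If two potentials differ by at most $\theta$ everywhere, the associated laws have total variation distance at most $2\theta$. We can therefore make the two draws of $W$ equal, except with probability $O(n\sqrt r\,x)$. In that case $V=QW^{1/2}$ and $V'=Q'W^{1/2}$ satisfy $\|V-V'\|_F\lesssim x$.

*Coupling $U$.* By (12), the spectra of $H_V$ and $H_{V'}$ lie in $[1/2,2]$. Moreover,

$$\langle U,(H_V-H_{V'})U\rangle=\big\langle\mathcal A(U(V-V')^\top),\mathcal A(U(V+V')^\top)\big\rangle,$$

so $\|H_V-H_{V'}\|\lesssim x$. Since $\|Y\|\le2$, we have $\|YV\|_F\lesssim\sqrt r$. The means $H_V^{-1}(YV)$ and $H_{V'}^{-1}(YV')$ therefore differ by $O(\sqrt r\,x)$ in Frobenius norm.

The two Gaussian laws have dimension $n_1r$ and precisions $\beta H_V$ and $\beta H_{V'}$. Their relative entropy is thus $O(\beta rx^2+nrx^2)$. By Pinsker's inequality, we can make the two draws of $U$ equal, except with probability $O(\sqrt r(\sqrt\beta+\sqrt n)x)$.

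*The odd step.* If both couplings succeed, then $X_+=UV^\top$ and $X_+'=UV'^\top$ satisfy

$$X_+X_+^\top=UWU^\top=X_+'X_+'^\top.$$

The law of the odd step depends on its input $X_+$ only through $X_+X_+^\top$, because this matrix determines the column space and the matrix $B$. The two odd steps therefore have the same law and can be made identical. Adding the two failure probabilities proves the lemma. ∎
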